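# On averaging over subsamples in density estimation on ℝ

Claude

*Autonomous unpublished manuscript*

We consider estimators of a density on ℝ that are sums of arbitrary statistics, each computed from at most $n$ of the $N$ observations. Divide-and-conquer averages, subsampled ensembles and $U$-statistics have this form. The density lies in a Hölder class of regularity $s$, and the loss is $L_p$, $2<p<\infty$.

For $m$ disjoint blocks of size $n$ we find the exact order of the best maximal risk. It is the larger of the minimax rate and a product of two rates of Juditsky and Lambert-Lacroix: their small-$p$ rate at $n$ and their linear rate at $m$. Thus for $2<p\le 2+1/s$ the minimax rate is lost as soon as $m\to\infty$, whatever is done within the blocks.

When each observation may be used $r$ times, the risk is no smaller in order than for disjoint blocks of size $n\min(n,1+\ln r)^{1+2/s}$. A non-adaptive estimator attains this bound up to a constant for $r=1$ and $r=\infty$, and up to a power of $\ln\ln r$ in between.

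*Keywords:* density estimation; divide and conquer; minimax lower bound; subsampling; $U$-statistics

## 1. Introduction

We observe independent random variables $X_1,\dots,X_N$ with an unknown density $f$ on ℝ. For $s>0$ put $\iota=\lceil s\rceil-1$ and
$$[f]_s=\sup_{x\ne y}\frac{|f^{(\iota)}(x)-f^{(\iota)}(y)|}{|x-y|^{s-\iota}}.$$
Let $\mathcal F(s,L)$ be the class of densities with $[f]_s+\|f\|_\infty\le L$. The maximal risk of an estimator is
$$R^{(p)}(\hat f)=\sup_{f\in\mathcal F(s,L)}\big[\mathrm E_f\|\hat f-f\|_p^2\big]^{1/2}.$$
Throughout, $2<p<\infty$ and $L\ge1$. We write $L_*=L^{(p-1)/(p(s+1))}$, $s'=s(1-1/p)$ and
$$\alpha=\frac{s'}{s+1},\qquad \beta=\frac{s}{2s+1},\qquad \gamma=\frac{s'}{2s'+1},\qquad \varphi(N)=\max(N^{-\alpha},N^{-\beta}).$$
Then $\gamma<\min(\alpha,\beta)$, and $\alpha\le\beta$ exactly when $p\le2+1/s$.

Juditsky and Lambert-Lacroix (2004) proved that the minimax risk is at least $cL_*\varphi(N)$, and attained this rate up to a logarithmic factor. They also showed that the best linear estimator $N^{-1}\sum_iT(x,X_i)$ has the slower rate $L_*N^{-\gamma}$. This loss is caused by the unbounded support: on a compact interval, linear estimators are rate-optimal over Hölder classes.

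A linear estimator looks at the observations one at a time and adds up the results. We ask how far its rate can be improved by looking at $n$ observations at a time. An **$(n,r)$-ensemble** is an estimator
$$\hat f(x)=\sum_{B\in\mathcal B}T_B\big(x,(X_i)_{i\in B}\big),\tag{1}$$
where $\mathcal B$ is a family of subsets of $\{1,\dots,N\}$ of size at most $n$, and each index belongs to at most $r$ of them. The $T_B$ are arbitrary real Borel functions. Both $\mathcal B$ and the $T_B$ may depend on a randomization independent of the sample.

The case $r=1$ is *divide and conquer*: the sample is split into blocks, any algorithm is run on each block, and the outputs are averaged. An average of $M$ estimators built on subsamples of size $n$ has $r\le M$. The case $r=\infty$ contains all $U$-statistics of order $n$.

Let $R_N^{(p)}(n,r)$ be the infimum of the maximal risk over $(n,r)$-ensembles, and set
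$$\Phi(N,k)=\max\big\{\varphi(N),\ k^{-\alpha}(N/k)^{-\gamma}\big\},\qquad k\ge1 .$$
Our main result is that, with constants depending only on $s$ and $p$,
$$cL_*\Phi(N,\overline k)\le R_N^{(p)}(n,r)\le CL_*\Phi(N,\underline k).\tag{2}$$
Here, with $\ell=1+\ln r$,
$$\overline k=n\min(n,\ell)^{1+2/s},\qquad \underline k=n\min\Big(n,\frac{\ell}{1+\ln\ell}\Big)^{1+2/s},$$
and $\overline k=\underline k=n^{2+2/s}$ when $r=\infty$. In particular, with $m=N/n$,
$$R^{(p)}_N(n,1)\asymp L_*\max\{\varphi(N),\,n^{-\alpha}m^{-\gamma}\},\qquad R^{(p)}_N(n,\infty)\asymp L_*\Phi(N,n^{2+2/s}).\tag{3}$$

*Remark 1.* For $2<p\le2+1/s$, splitting the sample into $m$ blocks multiplies the best risk by a factor of order $m^{\alpha-\gamma}$. Polynomially many overlapping subsamples of the same size recover at most a power of $\ln N$. Yet a $U$-statistic of order $N^{s/(2s+2)}$ attains the minimax rate. None of this occurs on a compact interval, or on ℝ for $p\le2$, where $n=1$ is already enough.

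*Remark 2.* The closest earlier results are Theorems 2 and 3 of Juditsky and Lambert-Lacroix (2004), which are the case $n=1$ of (2). Lower bounds for linear estimators go back to Nemirovskii (1986) and Donoho *et al.* (1996). The unrestricted problem on the whole space was studied further by Reynaud-Bouret *et al.* (2011) and Goldenshluger and Lepski (2014), whose adaptive upper bounds contain logarithmic factors. The case $n=N$ of (3) has no such factor, but our estimator uses $s$, $L$ and $p$.

*Remark 3.* Averaging over blocks can preserve minimax rates in regression (Zhang *et al.* 2015). Its limitations have been found for particular base estimators, such as smoothing splines (Shang and Cheng 2017) and isotonic regression (Banerjee *et al.* 2019). Our lower bound covers all base estimators, including undersmoothed and bias-corrected ones. It applies also to subsample aggregation (Bühlmann and Yu 2002), the scheme used for random forests by Mentch and Hooker (2016).

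The restriction in (1) is that the last operation is a sum. It differs from a limit on communication (Barnes *et al.* 2020). Procedures that transform the sum nonlinearly, for instance by thresholding averaged wavelet coefficients, are not covered.

Why should the block size matter at all? For $p>2$ a good estimator uses a small bandwidth where $f$ is low and a larger one where $f$ is high. So it must find out whether a given observation lies on a bump or on a low background. A Hölder bump of height $n^{-s/(s+1)}$ can have mass of order $1/n$. A block that contains one point of such a bump often contains no other, and must treat that point as background. Averaging then undersmooths the bump.

Section 2 states the lower bounds and Section 3 describes the estimator. Section 4 deduces the subsample sizes that the minimax rate requires. The theorems are proved in Section 5.

## 2. Lower bounds for ensembles

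**Theorem 1.** *Let $s>0$ and $2<p<\infty$. There is $c=c(s,p)>0$ such that, for all $L\ge1$, $1\le n\le N$ and $1\le r\le\infty$, every $(n,r)$-ensemble satisfies*
$$R^{(p)}(\hat f)\ge cL_*\Phi(N,\overline k).$$

The main tool is a Cramér–Rao inequality for sums of the form (1). It bounds the variance under contaminated densities in terms of the derivative of the mean at the uncontaminated density.

**Proposition 1.** *Let $d=\min(n,1+\lfloor\ln r\rfloor)$ and $\theta=d/(8n)$. There is a probability measure $\nu$ on $[1/(4d^2),1]$, depending only on $d$, with the following property.*

*Let $f$ and $e$ be densities, and let $g$ satisfy $\int g=0$ and $0<\int g^2/e<\infty$. Assume that $e$ and $|g|$ are bounded by multiples of $f$. Let $S=\sum_{B\in\mathcal B}T_B((X_i)_{i\in B})$ be a non-randomized statistic with $\mathcal B$ as in (1) and $\mathrm E_fS^2<\infty$. Then*
$$\int\frac{\operatorname{Var}_{f+\theta\rho(e-f)}(S)}{\theta\rho}\,\nu(\mathrm d\rho)\ \ge\ \frac{\lambda^2}{8N\int g^2/e},\qquad \lambda=\frac{\mathrm d}{\mathrm du}\mathrm E_{f+ug}S\Big|_{u=0}.$$

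Theorem 1 also constrains averages over *all* subsamples, unless the base estimator is extremely inaccurate.

**Theorem 2.** *Let $s>0$, $2<p<\infty$ and $L\ge1$. Let $\tilde f$ be a randomized estimator that uses at most $n$ observations, whose indices are drawn independently of the sample. Suppose that $R^{(p)}(\tilde f)\le VL_*$ with $V\ge1$. Then $\hat f=\mathrm E[\tilde f\mid X_1,\dots,X_N]$ satisfies*
$$R^{(p)}(\hat f)\ge c(s,p)\,L_*\,\Phi\big(N,\ n(1+\ln NV)^{1+2/s}\big).$$

Thus a base estimator with polynomially bounded risk, aggregated over any number of subsamples, improves on the first rate in (3) by at most a power of $\ln N$.

*Remark 4.* The use of the Cramér–Rao inequality together with a bump at a random location comes from Theorem 3 of Juditsky and Lambert-Lacroix (2004). For a linear estimator $\lambda$ does not depend on $f$, and their proof rests on this fact. Here $\lambda$ does depend on $f$. We control the dependence with two ideas from the theory of Boolean functions: random restriction (Furst *et al.* 1984), and reduction to a univariate polynomial followed by Markov's inequality (Minsky and Papert 1969; Nisan and Szegedy 1994).

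## 3. An ensemble estimator

The estimator is a telescoping sum of kernel estimators. Each term is switched off where the density appears too high for its resolution. Bandwidths that depend on the height of the density were studied by Patschkowski and Rohde (2016). Our task is to build the switch from small subsamples.

### 3.1. Kernel and polynomial switch

Let $K$ be a bounded kernel supported on $[-\frac12,\frac12]$, with $\int K=1$ and vanishing moments of orders $1,\dots,\iota$. Put $h_j=2^{-j}$, $K_j=h_j^{-1}K(\cdot/h_j)$ and $\Psi_j=K_{j+1}-K_j$.

With $\mathcal T_d$ the Chebyshev polynomial, let
$$Q_d(y)=\frac{1-\mathcal T_d(1-2y)}{2d^2y}.$$
This polynomial has degree $d-1$, and $Q_d(\sin^2\vartheta)=\sin^2(d\vartheta)/(d\sin\vartheta)^2$. This formula and Markov's inequality for the derivative give
$$0\le Q_d(y)\le\min\Big(1,\frac1{d^2y}\Big),\qquad 1-Q_d(y)\le2d^2y\qquad(0\le y\le1).\tag{4}$$
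The growth of $\mathcal T_d$ gives
$$|Q_d(y)|\le(4y)^d\le \mathrm e^{2dy}\qquad(y\ge1).\tag{5}$$
As in the polynomial approximation of the OR function (Nisan and Szegedy 1994), degree $d$ suffices to separate small counts from counts of order $d^2$.

### 3.2. Estimation algorithm

We describe the estimator for $[f]_s\le1$. For general $L$, apply it to the data $L^{1/(s+1)}X_i$ and scale back. If $n\le2$, use the kernel estimator with bandwidth $N^{-1/(2s'+1)}$. For $n\ge3$ proceed as follows. The constant $A=A(s,p)$ is fixed in Section 5.5.

**Algorithm 1.**

1. *Put $b=\lfloor n/3\rfloor$. Let $d$ be the largest positive integer such that, with $q=\lceil d^{1+2/s}\rceil$,*
$$d\le b,\qquad 3bq\le N,\qquad q(2dq)^{d-1}\le r.\tag{6}$$
*Set $k=bq$ and $G=\lfloor N/(3k)\rfloor$. Choose pairwise disjoint index sets $I_g,I_g',I_g''$, $1\le g\le G$, of sizes $k,k,b$.*

2. *Let $j_0$ and $j_1$ be the largest integers with $h_{j_0}\ge N^{-1/(2s+1)}$ and $h_{j_1}\ge\Phi(N,k)^{1/s'}$. For $j_0\le j<j_1$ set*
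$$\tau=k^{-s/(s+1)},\quad \tau_j=\max(\tau,Nh_j^{2s+1}),\quad W_j=\max(\tau^{1/s},h_j),\quad \mu_j=kW_j\tau_j .$$

3. *Let $Y'_{gj}(x)$ count the $i\in I'_g$ with $|X_i-x|\le W_j/2$. Let $Y''_{gj}(x)$ count the $i\in I''_g$ with $|X_i-x|\le d^{2/s}W_j/2$. Form the weights*
$$w_{gj}(x)=Q_d\Big(\frac{Y'_{gj}(x)}{Ad^2\mu_j}\Big)\,1\{Y''_{gj}(x)\le pd\mu_j\}.$$

4. *Output*
$$\hat f_N(x)=\frac1{Gk}\sum_{g=1}^G\sum_{i\in I_g}\Big[K_{j_0}(x-X_i)+\sum_{j=j_0}^{j_1-1}w_{gj}(x)\Psi_j(x-X_i)\Big].$$

The value $d=1$ always satisfies (6). When $r=1$ it is the only such value, and the weights are plain indicators.

**Theorem 3.** *Let $s>0$ and $2<p<\infty$. There is $C=C(s,p)$ such that, for all $L\ge1$, $1\le n\le N$ and $1\le r\le\infty$, the estimator $\hat f_N$ is an $(n,r)$-ensemble and*
$$\sup_{f\in\mathcal F(s,L)}\big[\mathrm E_f\|\hat f_N-f\|_p^p\big]^{1/p}\le CL_*\Phi(N,\underline k).$$

*Remark 5.* The bounds of Theorems 1 and 3 agree in order when $r$ is bounded and when $r\ge n^n$. In general $\overline k/\underline k\le(1+\ln\ell)^{1+2/s}$. We have not closed this gap.

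## 4. Subsample sizes needed for the minimax rate

Put
$$\kappa=\frac{\min(\alpha,\beta)-\gamma}{\alpha-\gamma}=\min\Big\{1,\frac{p(s+1)}{s(2s+1)(p-1)(p-2)}\Big\}.$$
Thus $\kappa=1$ for $2<p\le2+1/s$. We have $\Phi(N,k)=O(\varphi(N))$ if and only if $N^\kappa=O(k)$, so (2) gives the following.

**Corollary 1.** *Fix $s>0$, $2<p<\infty$ and $L\ge1$. Let $n$ and $r$ depend on $N$, and call them sufficient if $R_N^{(p)}(n,r)=O(\varphi(N))$.*

(i) *For $r=1$, they are sufficient if and only if $N/n=O(N^{1-\kappa})$.*

(ii) *For $r=\infty$, they are sufficient if and only if $N^{\kappa s/(2s+2)}=O(n)$.*

(iii) *Let $n\asymp N^{a}$ with $\kappa s/(2s+2)\le a<\kappa$, and put $\delta=(\kappa-a)s/(s+2)$. Sufficiency requires $N^\delta=O(\ln r)$, and it holds if $\ln r\ge N^\delta\ln N$.*

For example, take $s=1$ and $p=3$, so that $\varphi(N)=N^{-1/3}$. The best average over $m$ blocks has risk of order $N^{-1/3}m^{1/21}$. A $U$-statistic needs order $N^{1/4}$ to reach the minimax rate. With subsamples of size $\sqrt N$, at least $\exp(cN^{1/6})$ of them are required.

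## 5. Proofs

Constants $c$ and $C$, and those implicit in $\asymp$, depend only on $s$ and $p$.

### 5.1. Preliminaries

The map $f\mapsto af(a\,\cdot)$ multiplies $[f]_s$, $\|f\|_\infty$ and $\|f\|_p$ by $a^{s+1}$, $a$ and $a^{1-1/p}$. Rescaling preserves the form (1). Taking $a=L^{1/(s+1)}\ge1$, it suffices to prove the lower bounds on $\mathcal F(s,1)$, and the upper bound for all densities with $[f]_s\le1$.

The function $\Phi(N,\cdot)$ is non-increasing and equals $\varphi(N)$ for $k\ge N$. It changes by a bounded factor when $k$ does.

For $1\le k\le N$ put $\tau=k^{-s/(s+1)}$ and $t=\tau(k/N)^{s/(2s'+1)}$. Then $t\le\tau$, and substitution gives
$$t^{1-1/p}=\tau^{1/2-1/p}(Nt^{1/s})^{-1/2}=k^{-\alpha}(N/k)^{-\gamma}.\tag{7}$$

### 5.2. Proof of Proposition 1

**Lemma 1.** *There is a probability measure $\nu$ on $[1/(4d^2),1]$ such that $P(0)^2\le4\int P^2\mathrm d\nu$ for every real polynomial $P$ of degree at most $d$.*

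**Proof.** By Markov's inequality, $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. Hence
$$\max_{[0,1]}|P|\le\max_{[1/(4d^2),1]}|P|+\tfrac12\max_{[0,1]}|P|.$$
So the functional $P\mapsto P(0)$ has norm at most 2 for the uniform norm on $[1/(4d^2),1]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on that interval with total variation at most 2. Let $\nu$ be the normalized absolute value of this measure, and apply the Cauchy–Schwarz inequality. □

Put $e_\rho=f+\rho(e-f)$. Form a random set $Z$ by including each index independently with probability $\theta$. Given $Z$, draw the $X_j$ independently, from $e_\rho$ if $j\in Z$ and from $f$ otherwise. The resulting sample has common density $f+\theta\rho(e-f)$. Define
$$P_i(\rho)=\int S(x_1,\dots,x_N)\,g(x_i)\prod_{j\in Z\setminus\{i\}}e_\rho(x_j)\prod_{j\notin Z\cup\{i\}}f(x_j)\,\mathrm dx .$$
The domination assumptions make all such integrals finite.

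Let $\rho>0$. Given $Z$, the variables $(g/e_\rho)(X_i)$, $i\in Z$, are independent and centred. Their variances are at most $\rho^{-1}\int g^2/e$, and their covariances with $S$ are the $P_i(\rho)$. Bessel's inequality gives
$$\operatorname{Var}(S\mid Z)\ge\frac{\rho}{\int g^2/e}\sum_{i\in Z}P_i(\rho)^2 .$$
The polynomial $P_i$ depends only on $Z\setminus\{i\}$, so it is independent of the event $\{i\in Z\}$. Therefore
$$\frac{\operatorname{Var}_{f+\theta\rho(e-f)}(S)}{\theta\rho}\ge\frac{1}{\int g^2/e}\sum_{i=1}^N\mathrm EP_i(\rho)^2.\tag{8}$$

Expanding $e_\rho$ gives $P_i(\rho)=\sum_{U\subset Z\setminus\{i\}}c_{i,U}\,\rho^{|U|}$, where
$$c_{i,U}=\int S\,g(x_i)\prod_{j\in U}(e-f)(x_j)\prod_{j\notin U\cup\{i\}}f(x_j)\,\mathrm dx .$$
In particular $P_i(0)=c_{i,\emptyset}$ does not depend on $Z$, and $\sum_ic_{i,\emptyset}=\lambda$.

We claim that $c_{i,U}=0$ unless some $B\in\mathcal B$ contains $U\cup\{i\}$. If none does, each $T_B$ omits at least one of these variables. The mixed difference of $S$ in these variables then vanishes identically. Write $g$ and $e-f$ as multiples of differences of two densities, using their positive and negative parts. This expresses $c_{i,U}$ as a multiple of an integral of the mixed difference, which proves the claim. No integrability of the individual $T_B$ is needed.

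Consequently $\deg P_i\le d$ whenever $|Z\cap B|\le d$ for all $B\ni i$. If $d=n$, this always holds. Otherwise $d\ge\ln r$, and it fails with probability at most
$$r\binom n{d+1}\theta^{d+1}\le r\,(\mathrm e/8)^{d+1}\le r\,\mathrm e^{-d-1}<\tfrac12 .$$
By Lemma 1, $\int\mathrm EP_i^2\,\mathrm d\nu\ge c_{i,\emptyset}^2/8$. Now integrate (8) and use $\sum_ic_{i,\emptyset}^2\ge\lambda^2/N$. □

### 5.3. Proof of Theorem 1

Theorem 1 of Juditsky and Lambert-Lacroix (2004) states that every estimator has maximal risk at least $c\varphi(N)$ on $\mathcal F(s,1)$. By convexity of the loss, this includes randomized estimators.

Take $d,\theta,\nu$ from Proposition 1 and put $k=nd^{1+2/s}\le\overline k$. If $k>N$ there is nothing more to prove. Otherwise, with $t$ and $\tau$ as in (7), we must bound the risk below by $ct^{1-1/p}$.

Write $M_f(x)=\mathrm E_f(\hat f(x)-f(x))^2$. Since $p\ge2$, Minkowski's inequality gives
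$$\big[\mathrm E_f\|\hat f-f\|_p^2\big]^{p/2}\ge\int M_f(x)^{p/2}\mathrm dx.\tag{9}$$

*The densities.* Fix two $C^\infty$ functions supported in $(0,1)$. The first is a density $\chi$ with $\chi\ge1$ on $[\frac14,\frac34]$. The second, $\psi$, satisfies $\int\psi=0$, $|\psi|\le1$, and $\psi=1$ on an interval of length $\frac14$.

Let $H$, $\Lambda$ and $h$ be the smallest integer powers of 2 such that
$$H\ge A_1\theta^{1/(s+1)},\qquad \Lambda\ge A_2/t,\qquad h\ge A_1\Lambda^{-1/s}.$$
Here $A_1$ is a large constant, and $A_2$ is a large constant chosen after $A_1$. We have $\tau=d^{-2}(8\theta)^{s/(s+1)}$ and $t\le\tau\le1$. So for $A_2$ large enough,
$$\frac{\theta}{d^2H}\asymp\tau,\qquad h\asymp t^{1/s},\qquad \Lambda\ge\frac{8d^2H}{\theta},\qquad h\le\frac H4 .\tag{10}$$

Let $v=\Lambda^{-1}\chi(\cdot/\Lambda)$. Divide $[\Lambda/4,3\Lambda/4]$ into $\Lambda/(2H)$ *windows* of length $H$, and each window into *cells* of length $h$. Let $\chi_l$ be the translate of $H^{-1}\chi(\cdot/H)$ to window $l$. Let $\psi_j$ be the translate of $\psi(\cdot/h)$ to cell $j$. With $a=1/(4\Lambda)$, consider
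$$f=v+\frac\theta4\sum_l\rho_l(\chi_l-v)+a\sum_ju_j\psi_j,\qquad \rho_l\in[0,1],\quad u_j\in[-1,1].\tag{11}$$

Put $\Sigma=(\theta/4)\sum_l\rho_l$. Since $v\ge4a$ on the windows, the condition $\Sigma\le\frac12$ makes $f$ a density with $f\ge v/4$. The $\chi_l$ have disjoint supports, and so do the $\psi_j$. Hence, under the same condition,
$$[f]_s+\|f\|_\infty\le C\big(\Lambda^{-1}+\theta H^{-1}+\theta H^{-s-1}+ah^{-s}\big)\le1$$
for $A_1$ and $A_2$ large.

*The prior.* Let all parameters be independent, with the $u_j$ uniform on $[-1,1]$. Give $\rho_l$ the law
$$\frac{H}{\Lambda\theta\rho}\,\nu(\mathrm d\rho)\quad\text{on }\rho>0,$$
and put the remaining mass at 0. By (10), $P(\rho_l=0)\ge\frac12$. Also $\mathrm E\Sigma=\frac18$.

*The error at one point.* Let $\mathcal X$ be the set of points that lie in the middle half of a window and at which some $\psi_j$ equals 1. Its measure is at least $\Lambda/16$.

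Fix $x\in\mathcal X$, in window $l$ and cell $j$. Condition on all parameters except $\rho=\rho_l$ and $u=u_j$. With probability at least $\frac12$, the other windows contribute at most $\frac14$ to $\Sigma$. On this event $\Sigma\le\frac12$ for every $\rho$. Denote the density (11) by $f_{\rho,u}$, and put $M(\rho,u)=M_{f_{\rho,u}}(x)$. We claim that, on this event,
$$\frac{a^2}6\le\mathrm E_uM(0,u)+32Na^2hH\int\frac{\mathrm E_uM(\rho,u)}{\theta\rho}\,\nu(\mathrm d\rho).\tag{12}$$

The right-hand side is linear in $M$, so we may fix the randomization of $S=\hat f(x)$. All the densities $f_{\rho,u}$ lie between two positive multiples of $v$. Thus either $M(0,u)$ is infinite for every $u$, and (12) is trivial, or $S$ is square integrable under all of them.

In the latter case put $\xi(u)=\mathrm E_{f_{0,u}}S$, which is a polynomial in $u$. Apply Proposition 1 with
$$f=f_{0,u},\qquad e=f_{0,u}+\tfrac14(\chi_l-v),\qquad g=a\psi_j .$$
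Here $e\ge\chi_l/4$ is a density, and $f+\theta\rho(e-f)=f_{\rho,u}$. On cell $j$ we have $e\ge1/(4H)$, so $\int g^2/e\le4a^2hH$. The proposition gives
$$\xi'(u)^2\le32Na^2hH\int\frac{M(\rho,u)}{\theta\rho}\,\nu(\mathrm d\rho).$$
Moreover $M(0,u)\ge(\xi(u)-f_{0,0}(x)-au)^2$. By the Poincaré inequality on $[-1,1]$,
$$\frac{a^2}{3}=\operatorname{Var}_u(au)\le2\operatorname{Var}_u(\xi(u)-au)+2\operatorname{Var}_u\xi(u)\le2\mathrm E_uM(0,u)+2\mathrm E_u\xi'(u)^2 .$$
This proves (12).

*Conclusion.* One of the two terms in (12) is at least $a^2/12$. If it is the first, Jensen's inequality gives $\mathrm E_{\rho,u}M^{p/2}\ge c\Lambda^{-p}$. If it is the second, we use $\rho\ge1/(4d^2)$, Jensen's inequality and (10):
$$\begin{aligned}\mathrm E_{\rho,u}M^{p/2}&\ge\frac H\Lambda\int(\theta\rho)^{p/2-1}\,\mathrm E_u\Big(\frac{M(\rho,u)}{\theta\rho}\Big)^{p/2}\nu(\mathrm d\rho)\\&\ge\frac{cH}\Lambda\Big(\frac\theta{d^2}\Big)^{p/2-1}(NhH)^{-p/2}\ \ge\ \frac c\Lambda\,\tau^{p/2-1}(Nh)^{-p/2}.\end{aligned}$$
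By (7) and (10), both bounds are at least $ct^{p-1}/\Lambda$. Averaging over the other parameters and integrating over $\mathcal X$, we obtain
$$\sup_{f\in\mathcal F(s,1)}\int M_f^{p/2}\ \ge\ \mathrm E\Big[1\{\Sigma\le\tfrac12\}\int_{\mathcal X}M_f^{p/2}\Big]\ \ge\ ct^{p-1}.$$
Together with (9), this proves the theorem. □

### 5.4. Proof of Theorem 2

Let $\hat f_M$ be the average of $M$ copies of $\tilde f$, computed from the same sample with independent randomizations. It is an $(n,M)$-ensemble.

The space $L_p$ has type 2: independent centred elements satisfy $\mathrm E\|\sum\zeta_i\|_p^2\le C\sum\mathrm E\|\zeta_i\|_p^2$ (Ledoux and Talagrand 1991, Chapter 9). Applying this conditionally on the sample gives $\mathrm E_f\|\hat f_M-\hat f\|_p^2\le CV^2/M$. By Theorem 1,
$$R^{(p)}(\hat f)\ge c\,\Phi\big(N,n(1+\ln M)^{1+2/s}\big)-CVM^{-1/2}.$$
Since $\Phi\ge\varphi(N)\ge N^{-1/2}$, it suffices to take $M=\lceil C'V^2N\rceil$ with a large constant $C'$. □

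### 5.5. Proof of Theorem 3

Let $f$ be a density with $[f]_s\le1$. Write $F_h(x)$ for the average of $f$ over $[x-h/2,x+h/2]$, so that $\int F_h=1$.

**Lemma 2.** *There is $C_0=C_0(s)\ge1$ such that, for all $x$ and $h>0$,*
$$\sup_{|y-x|\le h/2}f(y)\le C_0\big(F_h(x)+h^s\big).\tag{13}$$
*In particular $\|f\|_\infty\le2C_0$. Moreover, there is a function $0\le f^*\le2C_0$ with $\int f^*\le C$ such that*
$$F_h(x)\le C\big(f^*(x)+h^s\big).\tag{14}$$

**Proof.** On the interval in question, $f$ is within $h^s$ of its Taylor polynomial of degree $\iota$. The supremum of the absolute value of such a polynomial is at most a constant times its average absolute value. This gives (13), and $h=1$ gives the uniform bound.

Let $f^*$ be the square of the Hardy–Littlewood maximal function of $\sqrt f$. The maximal theorem in $L_2$ gives $\int f^*\le C$. If $z$ is the left-hand side of (13), then $F_h(x)\le\sqrt{zf^*(x)}$. Substituting in (13) yields $z\le C_0^2f^*(x)+2C_0h^s$, which implies (14). □

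In Algorithm 1 we take $A=C_0(64p+29)$.

We use Rosenthal's (1970) inequality: independent centred variables satisfy
$$\mathrm E\Big|\sum\zeta_i\Big|^p\le C\Big[\Big(\sum\mathrm E\zeta_i^2\Big)^{p/2}+\sum\mathrm E|\zeta_i|^p\Big].$$
Let $\tilde f_h$ be a kernel estimator with bandwidth $h\ge1/N$, built from at least $N/6$ observations. Then
$$\mathrm E\|\tilde f_h-\mathrm E\tilde f_h\|_p^p\le C(Nh)^{-p/2},\qquad \|\mathrm E\tilde f_h-f\|_p\le Ch^{s'}.\tag{15}$$
The first bound follows by integrating $(F_h/(Nh))^{p/2}+F_h(Nh)^{1-p}$. The second holds because the bias is at most $Ch^s$ in $L_\infty$ and at most $C$ in $L_1$. This settles the case $n\le2$, so assume $n\ge3$.

*The estimator is an $(n,r)$-ensemble.* Split $I_g$ into $q$ pieces of size $b$. Split $I'_g$ into at most $2dq$ pieces of size at most $\lfloor b/d\rfloor$. Write $Y'_{gj}$ as the sum of the counts in these pieces, and expand $Q_d$. Each resulting term of $\hat f_N$ involves one piece of $I_g$, at most $d-1$ pieces of $I_g'$, and $I_g''$. These are at most $3b\le n$ indices. For each $g$, at most $q(2dq)^{d-1}\le r$ such sets are needed.

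Since $d+1$ violates (6), we have $d=b$, or $k\ge cN$, or $\ln r\le C(d+1)\ln(d+1)$. The last case gives $d\ge c\ell/(1+\ln\ell)$. In all cases $k\ge c\min(N,\underline k)$. It therefore suffices to bound the risk by $C\varepsilon$, where $\varepsilon=\Phi(N,k)$.

*Notation.* Since $N^{-\alpha}\le\varepsilon\le N^{-\gamma}$, we have $j_0\le j_1$ and
$$N^{-1/(s+1)}\le h_j\le2N^{-1/(2s+1)}\qquad(j_0\le j\le j_1).\tag{16}$$
Put $\eta_j=W_j^s/\tau_j$ and $\sigma_j=(\tau_j/(Nh_j))^{1/2}$. The definitions and (16) give
$$\eta_j\le1,\qquad \mu_j\ge\eta_j^{-1},\qquad Nh_j\tau_j\ge\eta_j^{-1},\qquad h_j^s\le\sigma_j .\tag{17}$$
For fixed $j$ define the functions
$$z_0=\frac{F_{h_j}}{\tau_j},\qquad z_1=\frac{F_{W_j}}{\tau_j},\qquad z_2=\frac{F_{d^{2/s}W_j}}{d^2\tau_j}.$$
Lemma 2 gives
$$z_0\le C_0(z_1+1),\qquad z_1\le C_0d^2(z_2+1),\tag{18}$$
$$z_i\le C(f^*/\tau_j+\eta_j),\qquad \int z_i\le1/\tau_j\qquad(i=0,1,2).\tag{19}$$

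**Lemma 3.** *At every $x$, the weight $w=w_{gj}(x)$ satisfies*
$$\mathrm E|w|^p\le C(1+z_1)^{-p},\qquad \mathrm E|w-1|^p\le C\big[\min(1,z_1)^p+\min(1,z_2)^p+z_1\mu_j^{1-p}\big].$$

**Proof.** We drop the indices. The counts $Y'$ and $Y''$ are independent binomial variables, with
$$\mathrm EY'=\mu z_1,\qquad \tfrac12d\mu z_2\le\mathrm EY''\le d\mu z_2,\qquad\mu\ge1.$$
For a binomial variable $Y$ and $\zeta>0$ we use the standard bounds
$$\mathrm E\zeta^Y\le\mathrm e^{(\zeta-1)\mathrm EY},\qquad P(Y\le\tfrac12\mathrm EY)\le\mathrm e^{-\mathrm EY/8},\qquad P(Y\ge\zeta)\le(\mathrm e\,\mathrm EY/\zeta)^\zeta,$$
and $\mathrm EY^p\le C[(\mathrm EY)^p+\mathrm EY]$.

Put $D=Ad^2\mu$, $y=Y'/D$ and $\bar y=\mathrm Ey=z_1/(Ad^2)$. We first show that
$$\Omega:=\mathrm E\big[|w|^p1\{y>1\}\big]\le C\min(z_1,1/z_1)^p.\tag{20}$$
We may assume $z_1>0$. By (5), on $\{y>1\}$ we have $|Q_d(y)|^p\le\mathrm e^{\vartheta Y'}$, where $\vartheta=2pd/D\le\frac12$.

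Suppose first that $\bar y\le\mathrm e^{-5/2}$. Then $\mathrm e^{Y'/2}1\{Y'>D\}\le\bar y^{-Y'}(\mathrm e^{1/2}\bar y)^D$, so $\Omega\le(\mathrm e^{3/2}\bar y)^D$. Since $D\ge\max(p,z_1)$, this is at most $\min(Cz_1^p,\mathrm e^{-z_1})$.

Suppose next that $\bar y>\mathrm e^{-5/2}$, so that $z_1\ge1$. By (18) and the choice of $A$,
$$z_2\ge A\bar y/C_0-1\ge16(4p+1)\bar y\ge4p .$$
Hence $pd\mu\le\frac12\mathrm EY''$ and $P(Y''\le pd\mu)\le\mathrm e^{-(4p+1)d\bar y}$. Also $\mathrm E\,\mathrm e^{\vartheta Y'}\le\mathrm e^{2\vartheta\mathrm EY'}=\mathrm e^{4pd\bar y}$. By independence,
$$\Omega\le\mathrm e^{-d\bar y}\le C(d\bar y)^{-2p}\le Cz_1^{-p}.$$
This proves (20).

On $\{y\le1\}$, (4) gives $|w|\le\min(1,A\mu/Y')$. For $z_1\ge1$, the $p$th moment of this bound is at most $(2A/z_1)^p+\mathrm e^{-z_1/8}$. With (20), this proves the first assertion.

For the second, (4) gives
$$|w-1|\le|w|1\{y>1\}+\min(1,Y'/\mu)+1\{Y''>pd\mu\}.$$
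Apply (20) to the first term and the moment bound to the second. For the third, $pd\mu\ge p$ implies $P(Y''>pd\mu)\le\min(1,\mathrm ez_2/p)^p$. □

*The error at one level.* Let
$$\mathcal E_j(x)=\frac1{Gk}\sum_g\sum_{i\in I_g}w_{gj}(x)\Psi_j(x-X_i)-(\Psi_j*f)(x).$$
Then $\hat f_N-f$ is the sum of the $\mathcal E_j$, the stochastic error at bandwidth $h_{j_0}$, and the bias at bandwidth $h_{j_1}$. Since $Gk\ge N/6$, the last two contribute at most $C\varepsilon$ by (15). Put $e_j(x)=(\mathrm E|\mathcal E_j(x)|^p)^{1/p}$. By Minkowski's inequality, it remains to prove
$$\Big\|\sum_je_j\Big\|_p\le C\varepsilon.\tag{21}$$

Write
$$\mathcal E_j=\frac1{Gk}\sum_g\sum_{i\in I_g}w_{gj}\big[\Psi_j(\cdot-X_i)-\Psi_j*f\big]+(\Psi_j*f)\,\frac1G\sum_g(w_{gj}-1).$$
The weights are independent of the observations indexed by $\bigcup_gI_g$. Apply Rosenthal's inequality conditionally on the weights, and then Jensen's inequality. By (17), the $p$th moment of the first term is at most
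$$C\,\mathrm E|w|^p\Big[\Big(\frac{F_{h_j}}{Nh_j}\Big)^{p/2}+\frac{F_{h_j}}{(Nh_j)^{p-1}}\Big]\le C\sigma_j^p\,\mathrm E|w|^p\big[z_0^{p/2}+z_0\eta_j^{p/2-1}\big].$$
Since $|\Psi_j*f|\le Ch_j^s\le C\sigma_j$, the $p$th moment of the second term is at most $C\sigma_j^p\mathrm E|w-1|^p$. Lemma 3, (17) and (18) now give
$$e_j^p\le C\sigma_j^p\sum_{i=0}^2\big[\min(1,z_i)^{p/2}+z_i\eta_j^{p/2-1}\big].$$
By (19), at each point either $z_i\le Cf^*/\tau_j$ or $z_i\le C\eta_j$. Therefore
$$e_j\le C\sigma_j\min(1,f^*/\tau_j)^{1/2}+e_j',\qquad \|e'_j\|_p\le C\sigma_j\tau_j^{-1/p}\eta_j^{1/2-1/p}.\tag{22}$$

*Levels with $\tau_j=\tau$.* Since $\min(1,z)^{p/2}\le z$, (22) gives
$$\|e_j\|_p\le C\tau^{1/2-1/p}(Nh_j)^{-1/2}.$$
These bounds are geometric in $j$, and $h_j\ge\varepsilon^{1/s'}\ge t^{1/s}$. By (7), their sum is at most $C\varepsilon$.

*Levels with $\tau_j=Nh_j^{2s+1}>\tau$.* Here $\sigma_j=h_j^s$, and
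$$\sigma_j\tau_j^{-1/p}=N^{-1/p}h_j^{s-(2s+1)/p}.$$
This is monotone in $h_j$, and it is of order $N^{-\alpha}$ and $N^{-\beta}$ at the two ends of (16). So it is at most $C\varphi(N)$. Also $\eta_j\le\tau/\tau_j+(Nh_j^{s+1})^{-1}$, a sum of two geometric sequences bounded by 1. Hence $\sum_j\|e_j'\|_p\le C\varphi(N)$.

What is left of (22) is a constant times
$$\Gamma(x)=\sum_j\min\Big(h_j^s,\Big(\frac{f^*(x)}{Nh_j}\Big)^{1/2}\Big).$$
Let $t_N=N^{-s/(s+1)}$. If $f^*(x)\le t_N$, then (16) gives $\Gamma\le C(f^*t_N)^{1/2}$. Thus $\Gamma^p\le Cf^*t_N^{p-1}=Cf^*N^{-\alpha p}$.

If $t_N<f^*(x)\le2C_0$, summing two geometric series gives $\Gamma\le C(f^*/N)^\beta$. The function $z\mapsto(z/N)^{\beta p}/z$ is monotone. It equals $N^{-\alpha p}$ at $t_N$ and is of order $N^{-\beta p}$ at $2C_0$.

In both cases $\Gamma^p\le C\varphi(N)^pf^*$. Since $\int f^*\le C$, we get $\|\Gamma\|_p\le C\varphi(N)$. This proves (21) and the theorem. □

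## References

Banerjee, M., Durot, C. and Sen, B. (2019) Divide and conquer in nonstandard problems and the super-efficiency phenomenon. *Ann. Statist.*, **47**, 720–757.

Barnes, L.P., Han, Y. and Özgür, A. (2020) Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, **21**(236), 1–30.

Bühlmann, P. and Yu, B. (2002) Analyzing bagging. *Ann. Statist.*, **30**, 927–961.

Donoho, D., Johnstone, I., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Furst, M., Saxe, J.B. and Sipser, M. (1984) Parity, circuits, and the polynomial-time hierarchy. *Math. Systems Theory*, **17**, 13–27.

Goldenshluger, A. and Lepski, O. (2014) On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields*, **159**, 479–543.

Juditsky, A. and Lambert-Lacroix, S. (2004) On minimax density estimation on ℝ. *Bernoulli*, **10**, 187–220.

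Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer-Verlag.

Mentch, L. and Hooker, G. (2016) Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.*, **17**(26), 1–41.

Minsky, M. and Papert, S. (1969) *Perceptrons*. Cambridge, MA: MIT Press.

Nemirovskii, A. (1986) Nonparametric estimation of smooth regression functions. *J. Comput. System Sci.*, **23**(6), 1–11.

Nisan, N. and Szegedy, M. (1994) On the degree of Boolean functions as real polynomials. *Comput. Complexity*, **4**, 301–313.

Patschkowski, T. and Rohde, A. (2016) Adaptation to lowest density regions with application to support recovery. *Ann. Statist.*, **44**, 255–287.

Reynaud-Bouret, P., Rivoirard, V. and Tuleau-Malot, C. (2011) Adaptive density estimation: a curse of support? *J. Statist. Plann. Inference*, **141**, 115–139.

Rosenthal, H.P. (1970) On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, **8**, 273–303.

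Shang, Z. and Cheng, G. (2017) Computational limits of a distributed algorithm for smoothing spline. *J. Mach. Learn. Res.*, **18**(108), 1–37.

Zhang, Y., Duchi, J. and Wainwright, M. (2015) Divide and conquer kernel ridge regression: a distributed algorithm with minimax optimal rates. *J. Mach. Learn. Res.*, **16**, 3299–3340.
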